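# The Cost of Vertical Decomposition in Block-Separable Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eckstein's epigraphic projection method refines Spingarn's decomposition by giving each term of each constraint its own subproblem. This paper determines how much speed the refinement can lose. We treat programs with a Slater point and a bounded solution set on which Spingarn's method converges linearly, uniformly near its fixed points. Subproblems are solved exactly. Suppose the constraint terms have $\alpha$-Hölder gradients, $0<\alpha<1$, and let $\beta=(1+\alpha)/(1-\alpha)$. If the solution is unique, the epigraphic method has error $O(k^{-\beta/2})$, and a program in three variables attains this order for every fixed penalty. For nonsmooth constraints the upper bound holds with $\beta=1$, but without uniqueness the iterates can converge arbitrarily slowly. No deterministic method built from the same subproblems can beat the order $k^{-\beta}$ uniformly in the block sizes, and a suitably tuned restarted method attains it.

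## 1. Introduction

Let $x\in\mathbb R^n$ be divided into blocks $x_1,\dots,x_d$, and consider the convex program

$$\begin{aligned}&\text{minimize}&&h_0(x)=\sum_{j=1}^d h_{0j}(x_j)\\&\text{subject to}&&\sum_{j=1}^d h_{ij}(x_j)\le 0,\qquad i=1,\dots,m.\end{aligned}\tag{1}$$

Spingarn's method [13] decomposes (1) "horizontally": each of its $d$ subproblems involves all $m+1$ functions of one block. Eckstein's *epigraphic projection method* [7] decomposes it "vertically" as well. Each of its subproblems is a proximal step for one $h_{0j}$ or a projection onto the epigraph of one $h_{ij}$. Eckstein proved convergence under a Slater condition, gave no rate, and left open when such methods perform well. Here we measure what the vertical step costs in iterations.

Both methods are instances of Douglas-Rachford splitting [8]. In general its residual is $o(k^{-1/2})$, with an exponent that is sharp in Hilbert space [5], and uniform averaging does not produce an $O(1/k)$ residual [4]. Davis and Yin [6] obtain better rates when one of the two split functions is smooth or strongly convex, which is not the case here. Uniform linear convergence is equivalent to an error bound; see Luke, Teboulle and Thao [10]. Under a Hölder error bound with exponent $\alpha$, Borwein, Li and Tam [2] bound the distance to the fixed points by $O(k^{-\alpha/(2-2\alpha)})$.

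Assume that Spingarn's method converges linearly on (1), in the sense of Section 2. Let the constraint terms have $\alpha$-Hölder gradients, with $\alpha=0$ meaning no smoothness at all, and put

$$\beta=\frac{1+\alpha}{1-\alpha}\qquad(0\le\alpha<1).$$

Section 3 shows that if the solution is unique, the epigraphic method has residual $O(k^{-1/(1-\alpha)})$ and error $O(k^{-\beta/2})$. Its distance to the fixed points decays with twice the exponent given by [2]. Even for $\alpha=0$, the last iterate has residual and objective error $O(1/k)$. For $\alpha=1$, linear convergence survives.

Section 4 constructs examples showing that these exponents cannot be improved by any fixed penalty or admissible relaxation. Another example, with nonsmooth constraints and a segment of solutions, shows that Eckstein's convergence theorem admits no rate for the iterates even where Spingarn's method is linear.

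Section 5 allows any deterministic method that uses the same subproblems. The best order that can be guaranteed uniformly in the block sizes is exactly $k^{-\beta}$. The lower bound adapts the alternating chains of Arjevani and Shamir [1] and Woodworth and Srebro [14]. The upper bound combines Halpern iteration [9] with restarts and growing penalties, a device used by Xu, Liu, Lin and Yang [15]. For $\alpha=0$, analogous bounds for composite minimization appear in [14] and [15]. Section 6 notes the limits of the analysis.

## 2. The Two Methods and an Error Bound

Norms are euclidean, $P_E$ denotes projection onto $E$, and other notation follows [12]. The letters $C$ and $c$ denote positive constants that may change from line to line.

Throughout, the $h_{0j}$ are closed proper convex, and the $h_{ij}$ with $i\ge1$ are finite and convex. We assume that the solution set $X^*$ of (1) is nonempty and bounded, and that some point of $\operatorname{ri}(\operatorname{dom}h_0)$ satisfies all constraints strictly. The set of Lagrange multipliers is then nonempty and bounded.

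The program has *smoothness* $\alpha\in(0,1]$ if each $h_{ij}$ with $i\ge1$ has a gradient that is $\alpha$-Hölder on bounded sets. Every program has smoothness $0$.

Let

$$U=\Big\{u\in\mathbb R^{md}\ \Big|\ \sum_j u_{ij}=0\ \ \forall i\Big\},\qquad E=\prod_{i\ge1,\,j}\operatorname{epi}h_{ij}.$$

Define $F(z;v)=h_0(x)$ if $z_1=\dots=z_m=x$ and $v\in U$, and $F=+\infty$ otherwise. Given a penalty $\lambda>0$, associate with each $s\in\mathbb R^{mn}\times\mathbb R^{md}$ the vectors

$$b=P_E(s),\qquad a=\operatorname{prox}_{F/\lambda}(2b-s),\qquad \delta=a-b,\qquad p=\lambda(s-b).\tag{2}$$

Up to a shift of indices, the epigraphic projection method with exact subproblems is

$$s^{k+1}=s^k+\rho_k\delta^k,\qquad 0<\inf\rho_k\le\sup\rho_k<2.\tag{3}$$

Such sequences $\{\rho_k\}$ will be called *admissible*. Write $a=(x,\dots,x;u)$ and $b=(z;v)$. The primal iterate is $x^k$, and the *residual* is $\varepsilon_k=\|\delta^k\|$.

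From (2),

$$p\in N_E(b),\qquad -p-\lambda\delta\in\partial F(a).\tag{4}$$

In components, these inclusions read

$$p_{ij}=t_{ij}(g_{ij},-1),\quad t_{ij}\ge0,\quad g_{ij}\in\partial h_{ij}(z_{ij}),\quad t_{ij}\big(v_{ij}-h_{ij}(z_{ij})\big)=0,\tag{5}$$

$$g_0:=-\sum_i\big(t_ig_i+\lambda(x-z_i)\big)\in\partial h_0(x),\qquad t-\lambda(u-v)\in U^\perp,\tag{6}$$

where $t_ig_i$ has blocks $t_{ij}g_{ij}$. A *Kuhn-Tucker pair* $(b^*,p^*)$ is a solution of (4) with $a=b$. For such a pair, $x^*\in X^*$ and $t^*_{ij}=\pi_i$ for a Lagrange multiplier $\pi$. The fixed points of (3) form the nonempty closed convex set $S$ of all points $b^*+p^*/\lambda$.

We use the following standard facts [8, 5]. The map $s\mapsto-\delta$ is firmly nonexpansive, and $a$, $b$ and $s-b$ are nonexpansive functions of $s$. For $s^*\in S$,

$$\|s^{k+1}-s^*\|^2\le\|s^k-s^*\|^2-\rho_k(2-\rho_k)\varepsilon_k^2.\tag{7}$$

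Finally, $\{s^k\}$ converges to a point of $S$, and $\varepsilon_k$ is nonincreasing and $O(k^{-1/2})$.

Spingarn's method is (2)-(3) with $\rho_k=1$, with $E$ replaced by $V=\mathbb R^n\times U$, and with $F$ replaced by

$$\Phi(x,u)=\begin{cases}h_0(x),&h_{ij}(x_j)\le u_{ij}\ \ \forall i\ge1,\ j\\+\infty,&\text{otherwise}\end{cases}$$

(see [7, Section 4]). The same facts apply to it; let $S'$ be its set of fixed points. The subgradients of $\Phi$ at $(x,u)$ are the vectors $(g_0+\sum_it_ig_i,-t)$ with $g_0\in\partial h_0(x)$ and with $t,g$ as in (5) for $z_i=x$, $v=u$. Thus every pair $(w^*,\omega^*)\in V\times V^\perp$ with $\omega^*\in\partial\Phi(w^*)$ yields a Kuhn-Tucker pair with the same $x^*$, $u^*$ and $t^*$.

Our hypothesis of linear convergence is the following.

**(L)** For some penalty there are $C,r_0>0$ and $\theta\in(0,1)$ such that Spingarn's iterates satisfy $\operatorname{dist}(s^k,S')\le C\theta^k\operatorname{dist}(s^0,S')$ whenever $\operatorname{dist}(s^0,S')\le r_0$.

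The first lemma is a version of the known equivalence mentioned above.

**Lemma 1.** Condition (L) is equivalent to the existence of $\kappa,e_0>0$ with the following property. If $\omega\in\partial\Phi(w)$ and $e:=\|P_{V^\perp}w\|+\|P_V\omega\|\le e_0$, then

$$\|w-w^*\|+\|\omega-\omega^*\|\le\kappa e\tag{8}$$

for some $(w^*,\omega^*)\in V\times V^\perp$ with $\omega^*\in\partial\Phi(w^*)$. In that case (L) holds for every penalty $\lambda$, with constants depending only on $\kappa$, $e_0$ and $\lambda$.

**Proof.** The equation $2P_Vs-s=w+\omega/\lambda$ matches points $s$ bijectively with pairs in the graph of $\partial\Phi$. By monotonicity this correspondence is bi-Lipschitz, and under it $\delta=P_{V^\perp}w-P_V\omega/\lambda$. So (8) says that $\operatorname{dist}(s,S')\le C\|\delta(s)\|$ whenever $\delta(s)$ is small enough. Since $\|\delta(s)\|\le\operatorname{dist}(s,S')$, this and (7) imply (L).

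Conversely, assume (L) and choose $K$ with $C\theta^K\le1/2$. Since $\|s^K-s^0\|\le K\|\delta^0\|$, we have $\operatorname{dist}(s,S')\le2K\|\delta(s)\|$ within distance $r_0$ of $S'$. For $s$ farther away, let $s^*=P_{S'}(s)$, let $f$ be the unit vector along $s-s^*$, and put $s'=s^*+r_0f$. Firm nonexpansiveness gives

$$\|\delta(s)\|\ge\langle-\delta(s),f\rangle\ge\langle-\delta(s'),f\rangle\ge\frac{\|\delta(s')\|^2}{r_0}\ge\frac{r_0}{4K^2}.$$

Such points therefore do not have small residual. ■

We now transfer (8) to the epigraphic method. Accuracy is lost because the $g_{ij}$ are subgradients at different points.

**Lemma 2.** Assume (L) and smoothness $\alpha\in[0,1]$. There is a constant $C_0$, and for each $D>0$ a constant $C_1\ge1$, with the following property. Let $\lambda>0$ and $s$ be such that $b$ and $p$ are within $D$ of the respective members of some Kuhn-Tucker pair. Put $\varepsilon=\|\delta\|$, and suppose

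$$r:=C_1\big(\varepsilon^{(1+\alpha)/2}+\lambda\varepsilon\big)\le1.$$

Then some Kuhn-Tucker pair satisfies

$$\|a-b^*\|\le r,\qquad\|b-b^*\|\le r,\qquad\|p-p^*\|\le C_0\,r^{2\alpha/(1+\alpha)}.\tag{9}$$

**Proof.** We may assume $\varepsilon>0$. Set

$$\tilde u_{ij}=v_{ij}+h_{ij}(x_j)-h_{ij}(z_{ij}),\qquad w=(x,\tilde u),\qquad\omega=\Big(g_0+\sum_it_ig_i,\,-t\Big).$$

Then $w\in\operatorname{dom}\Phi$ and $\|P_{V^\perp}w\|\le\|\tilde u-u\|\le C\varepsilon$. By (6), $\|P_V\omega\|\le C\lambda\varepsilon$. For any $(x',u')\in\operatorname{dom}\Phi$, normality of $p_{ij}$ gives

$$t_{ij}\big(\langle g_{ij},x'_j-x_j\rangle-u'_{ij}+\tilde u_{ij}\big)\le t_{ij}\big(h_{ij}(x_j)-h_{ij}(z_{ij})-\langle g_{ij},x_j-z_{ij}\rangle\big)\le C\varepsilon^{1+\alpha}.$$

Adding the subgradient inequality for $g_0$ shows that $\omega$ is an $\eta$-subgradient of $\Phi$ at $w$, with $\eta=C\varepsilon^{1+\alpha}$. By the Brøndsted-Rockafellar theorem [3], moving each of $w$ and $\omega$ by at most $\sqrt\eta$ produces an exact subgradient pair. If $C_1$ is large enough, (8) applies to that pair. It gives a Kuhn-Tucker pair for which $\|a-b^*\|$, $\|b-b^*\|$ and $\|t-t^*\|$ are all at most $r$.

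Since $r\le1$, the remaining constants do not depend on $D$. With $R=\|p-p^*\|$,

$$R\le Cr+\sum_{i,j}t_{ij}\|g_{ij}-g^*_{ij}\|.\tag{10}$$

This is bounded, which settles the case $\alpha=0$.

Let $\alpha>0$, and put $\Gamma=\|g_{ij}-g^*_{ij}\|$. Let $H>0$ be a Hölder constant for the gradients within distance $2$ of $X^*$. The function $h_{ij}-\langle g_{ij},\cdot\rangle$ is least at $z_{ij}$. A steepest descent step of length $(\Gamma/2H)^{1/\alpha}\le1$ from $x_j^*$ lowers it by at least $c\Gamma^{(1+\alpha)/\alpha}$. Using (5), normality of $p^*_{ij}$ and boundedness of $t_{ij}$, we obtain

$$\langle b_{ij}-b^*_{ij},p_{ij}-p^*_{ij}\rangle\ge t_{ij}\big(h_{ij}(x_j^*)-h_{ij}(z_{ij})-\langle g_{ij},x_j^*-z_{ij}\rangle\big)\ge c\,(t_{ij}\Gamma)^{(1+\alpha)/\alpha}.$$

On the other hand, monotonicity of $\partial F$ gives $\langle a-b^*,p-p^*\rangle\le\lambda\varepsilon r\le r^2$. Hence $\langle b-b^*,p-p^*\rangle\le r^2+\varepsilon R$, and (10) becomes

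$$R\le Cr+C(r^2+\varepsilon R)^{\alpha/(1+\alpha)}.$$

It follows that $R\le C(r^{2\alpha/(1+\alpha)}+\varepsilon^\alpha)$. Finally, $\varepsilon^\alpha\le r^{2\alpha/(1+\alpha)}$. ■

The constants in this proof involve only $m,d,\alpha,\kappa,e_0,D$, a bound on the multipliers, and Lipschitz and Hölder constants of the constraint terms within distance $D+2$ of $X^*$. They do not involve the block sizes.

## 3. Fixed Penalties: an Upper Bound

For fixed $\lambda$, Lemma 2 gives $\operatorname{dist}(s,S)\le C\varepsilon^\alpha$. Together with (7), this halves the residual within $O(\varepsilon^{2\alpha-2})$ iterations. The next lemma will reduce that number to $O(\varepsilon^{\alpha-1})$. It shows that only the primal distance enters quadratically, and by (9) this is the smaller of the two distances. The potential used is a centered dual objective, in the spirit of the Douglas-Rachford envelope [11], but it need not decrease at each step.

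**Lemma 3.** Let $\lambda=1$ and $s^*=b^*+p^*\in S$, and let $W$ be any subspace. For a run of (3) with $\varepsilon=\varepsilon_0>0$, put

$$R=\|s^0-s^*\|,\qquad r=\max_{k\le K}\|P_{W^\perp}(b^k-b^*)\|,\qquad\Lambda=\sum_{k\le K}\|P_W\delta^k\|.$$

If $\varepsilon_K>\varepsilon/2$, then

$$K\le C\left(\frac{R+\Lambda}{\varepsilon}+\frac{r^2}{\varepsilon^2}\right),$$

where $C$ depends only on the bounds on $\{\rho_k\}$.

**Proof.** Translate so that $b^*=0$, and write $\Delta$ for forward differences. The vectors $a^k$, $b^k$, $p^k-p^*$ and $\delta^k$ have norm at most $R$, while $\Delta a^k$ and $\Delta b^k$ have norm at most $2\varepsilon$.

Let $q^k=-p^k-\delta^k\in\partial F(a^k)$. Monotonicity and the identity $\Delta b^k+\Delta p^k=\rho_k\delta^k$ give

$$0\le\mu_k:=\langle\Delta b^k,\Delta p^k\rangle+\langle\Delta a^k,\Delta q^k\rangle=-\rho_k\langle\delta^k,\Delta\delta^k\rangle-\|\Delta\delta^k\|^2.$$

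Thus $\varepsilon_k^2-\varepsilon_{k+1}^2=(2/\rho_k)\mu_k+(2/\rho_k-1)\|\Delta\delta^k\|^2$. By summation and the Cauchy-Schwarz inequality,

$$\sum_{k<K}\mu_k\le\varepsilon^2,\qquad\sum_{k<K}\|\Delta\delta^k\|\le C\varepsilon\sqrt K.\tag{11}$$

Define

$$\Psi_k=F(0)-F(a^k)+\langle a^k,q^k\rangle+\langle b^k,p^k\rangle.$$

By (4), $\Psi_k\ge0$. Since $-p^*\in\partial F(0)$ and $p^*\in N_E(0)$,

$$\Psi_k\le\langle a^k,q^k+p^*\rangle+\langle b^k,p^k-p^*\rangle=-\langle\delta^k,p^k-p^*+a^k\rangle\le2\varepsilon R.$$

Also, $F(a^{k+1})-F(a^k)\ge\langle q^k,\Delta a^k\rangle$ and $\langle p^k,\Delta b^k\rangle\le0$, so

$$\Delta\Psi_k\le\langle a^{k+1},\Delta q^k\rangle+\langle b^{k+1},\Delta p^k\rangle=\mu_k-\langle\delta^k,\Delta p^k\rangle-\langle a^k,\Delta\delta^k\rangle.$$

Substituting for $\Delta p^k$ yields

$$\rho_k\varepsilon_k^2\le-\Delta\Psi_k+\mu_k+\big[\langle\delta^k,\Delta b^k\rangle-\langle a^k,\Delta\delta^k\rangle\big].\tag{12}$$

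Split the bracket into its parts in $W^\perp$ and in $W$. They equal, respectively,

$$\Delta\langle P_{W^\perp}\delta^k,b^k\rangle-\langle P_{W^\perp}(a^k+b^{k+1}),\Delta\delta^k\rangle$$

and

$$\langle P_W\delta^k,\Delta b^k\rangle+\langle P_W\delta^{k+1},\Delta a^k\rangle-\Delta\langle P_W\delta^k,a^k\rangle.$$

By (11), the first sums to at most $2\varepsilon R+C(r+\varepsilon)\varepsilon\sqrt K$. The second sums to at most $4\varepsilon\Lambda+2\varepsilon R$. Summing (12) therefore gives

$$K\varepsilon^2\le C\varepsilon\big(R+\Lambda+(r+\varepsilon)\sqrt K\big).$$

The claim follows because $\varepsilon\le R$. ■

The subspace $W$ is needed because the slack of an inactive constraint can be divided among the blocks in many ways, even when $x^*$ is unique.

**Theorem 1.** Suppose (1) satisfies (L), has smoothness $\alpha\in[0,1)$, and has a unique solution $x^*$. For any $\lambda>0$ and admissible $\{\rho_k\}$, each run of the epigraphic projection method satisfies

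$$\varepsilon_k\le\frac{C}{(k+1)^{1/(1-\alpha)}},\qquad\|x^k-x^*\|\le\frac{C}{(k+1)^{\beta/2}},\qquad\operatorname{dist}(s^k,S)\le\frac{C}{(k+1)^{\alpha/(1-\alpha)}}.\tag{13}$$

One constant $C$ serves all runs starting in a sufficiently small ball about a given point of $S$. If instead $\alpha=1$, all three quantities decay geometrically.

**Proof.** Dividing the objective by $\lambda$, we may take $\lambda=1$. Every run converges to some $\bar s\in S$, and balls about $\bar s$ are invariant. So it suffices to treat runs in a small such ball, where Lemma 2 applies with $D=1$.

Let $W$ consist of the vectors $(0;u)$ with $u\in U$ and $u_{ij}=0$ for every constraint $i$ active at $x^*$. For active $i$, all Kuhn-Tucker pairs have $u^*_{ij}=h_{ij}(x_j^*)$. Hence they all have the same $P_{W^\perp}b^*$.

Start counting at any iterate with residual $\varepsilon>0$, and take $s^*$ from Lemma 2. Applying that lemma also to the later iterates, we have in the notation of Lemma 3

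$$R\le C\varepsilon^\alpha,\qquad r\le C\varepsilon^{(1+\alpha)/2}.$$

To bound $\Lambda$, consider an inactive constraint $i$. For some $j$, the component $\bar s_{ij}$ is interior to $\operatorname{epi}h_{ij}$, so $t_{ij}=0$ throughout a small ball. By (6), the part of $P_W\delta^k$ belonging to constraint $i$ is $t_i^k$ minus its mean. Its $(i,j)$ entry is therefore $-\frac1d\sum_lt^k_{il}$. This entry is nonpositive, and its magnitude is at least $1/d$ times the norm of that part. Since

$$\Big\|\sum_{k\le K}\rho_kP_W\delta^k\Big\|\le\|s^{K+1}-s^0\|\le2R,$$

we conclude that $\Lambda\le CR$.

Lemma 3 now shows that the residual halves within $C\varepsilon^{\alpha-1}$ iterations. For $\alpha=1$ this is geometric decay. For $\alpha<1$, summing over successive halvings gives $k+1\le C\varepsilon_k^{\alpha-1}$ whenever $\varepsilon_k>0$. The other two bounds follow from (9). ■

The constraint violations at $x^k$ are $O(\varepsilon_k)$, by local Lipschitz continuity. So is the objective error, since (4) gives

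$$-\langle p^*,\delta\rangle\le F(a)-F(b^*)\le-\langle p+\lambda(a-b^*),\delta\rangle.$$

## 4. Fixed Penalties: Two Slow Programs

All our examples have $m=1$, $d=2$, variables $x=(\xi,y)$ with $y$ scalar, and the form

$$\text{minimize }\ \varphi(\xi)+y\qquad\text{subject to }\ \psi(\xi)-y\le0,\tag{14}$$

where $\varphi$ and $\psi$ are finite and convex. Slater's condition holds, and the only multiplier is $1$.

**Lemma 4.** Suppose the set $Z$ of minimizers of $\varphi+\psi$ is nonempty and bounded. Suppose also that, within distance $1$ of $Z$, the function $\psi$ is $L$-Lipschitz and

$$\varphi+\psi\ge\min(\varphi+\psi)+\tfrac12\operatorname{dist}(\cdot,Z)^2.$$

Then (14) satisfies (L), with $\kappa$ and $e_0$ depending only on $L$.

**Proof.** A pair in the graph of $\partial\Phi$ has the form

$$w=(\xi,y,u_1,u_2),\qquad\omega=(g,\,1-t_2,\,-t_1,\,-t_2),\qquad g\in\partial(\varphi+t_1\psi)(\xi).$$

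With $e$ as in Lemma 1, each of $\|g\|$, $|1-t_2|$, $|t_1-t_2|$ and $|u_1+u_2|$ is at most $2e$. For small $e$, both $t_1$ and $t_2$ are positive, so $u_1=\psi(\xi)$ and $u_2=-y$.

Let $\xi^*=P_Z(\xi)$, and move from $\xi^*$ toward $\xi$ through the distance $\tau=\min\{1,\|\xi-\xi^*\|\}$. By convexity, $\varphi+t_1\psi$ increases by at most $\|g\|\tau$. Hence $\tau^2/2\le(2+4L)e\tau$. For small $e$ this forces $\|\xi-\xi^*\|\le(4+8L)e$. Now (8) holds with $y^*=u_1^*=-u_2^*=\psi(\xi^*)$ and $t_1^*=t_2^*=1$. ■

For (14), let $\sigma$ and $z$ denote the parts of $s$ and $b$ corresponding to $\xi$, and let $t=t_{11}$. The epigraphic method obeys

$$\sigma^k\in z^k+\frac{t^k}{\lambda}\partial\psi(z^k),\qquad\xi^k=\operatorname{prox}_{\varphi/\lambda}(2z^k-\sigma^k),\qquad\sigma^{k+1}=\sigma^k+\rho_k(\xi^k-z^k).\tag{15}$$

In a small ball about a fixed point, $t^k$ stays close to $1$. Nothing more is needed about the other components of $s^k$. In the rest of this section $\xi\in\mathbb R^2$, and subscripts denote coordinates.

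Fix $0<\alpha<1$. For $A,B\ge0$, let

$$M(A,B)=2A+\sqrt{A^2+\max\{B-A,0\}^2}.$$

This function is convex and at least $B$. Away from the origin, its partial derivatives satisfy $1\le M_A\le3$ and $0\le M_B\le1$, with $M_B=0$ when $B\le A$. Take

$$\varphi(\xi)=|\xi_1|,\qquad\psi(\xi)=M\big(|\xi_1|^{1+\alpha},\,\xi_2^2\big).\tag{16}$$

Then $\psi$ is convex and continuously differentiable, and $\varphi+\psi\ge|\xi_1|+\xi_2^2$. The unique solution is $0$, and Lemma 4 gives (L).

To check smoothness, note that $\nabla M$ has local Lipschitz constant at most $C/(A+B)$. On bounded sets and off the axes, it follows that $|\partial_{11}\psi|\le C|\xi_1|^{\alpha-1}$, $|\partial_{22}\psi|\le C$, and

$$|\partial_{12}\psi|\le\frac{C|\xi_1|^\alpha|\xi_2|}{A+B}\le C(A+B)^{-\frac{1-\alpha}{2+2\alpha}}\le C\min\{|\xi_1|^{\alpha-1},|\xi_2|^{\alpha-1}\}.$$

These bounds hold almost everywhere along coordinate lines. Integrating them shows that $\nabla\psi$ is $\alpha$-Hölder on bounded sets.

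In this program the copy $z_1^k$ approaches zero slowly. Meanwhile, it keeps open an interval in which nothing acts on the second coordinate.

**Theorem 2.** Let $0<\alpha<1$. The program (14), (16) satisfies the hypotheses of Theorem 1. For every $\lambda>0$ and admissible $\{\rho_k\}$, there is a nonempty open set of starting points from which, for all large $k$,

$$\varepsilon_k\ge c\,k^{-1/(1-\alpha)},\qquad\|x^k-x^*\|\ge c\,k^{-\beta/2},\qquad\operatorname{dist}(s^k,S)\ge c\,k^{-\alpha/(1-\alpha)}.$$

**Proof.** The hypotheses were verified above. There is a single fixed point, and it has $\sigma=0$. In a small open ball about it, (15) gives $\xi_1=0$ and $\xi_2=2z_2-\sigma_2$. If $\sigma_1>0$, then $z_1>0$ and

$$\sigma_1=z_1+\frac t\lambda(1+\alpha)M_A\,z_1^\alpha.$$

Hence $c\sigma_1^{1/\alpha}\le z_1\le C\sigma_1^{1/\alpha}$. Shrink the ball so that $z_1\le\sigma_1/4$ whenever $\sigma_1>0$, and so that (13) holds uniformly. Consider starting points with $\sigma_1^0$ greater than half its radius.

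The recursion $\sigma_1^{k+1}=\sigma_1^k-\rho_kz_1^k$ preserves positivity. With $\nu=1/\alpha-1$, it gives $(\sigma_1^{k+1})^{-\nu}\le(\sigma_1^k)^{-\nu}+C$. Therefore

$$\sigma_1^k\ge c(k+1)^{-\alpha/(1-\alpha)},\qquad\varepsilon_k\ge z_1^k\ge c(k+1)^{-1/(1-\alpha)},$$

uniformly over these starting points. This proves the first and third bounds.

Choose $c_1>0$ so that $\tau_k:=c_1(k+1)^{-\beta/2}\le(z_1^k)^{(1+\alpha)/2}$ for all these runs. Since $\partial_2\psi(z)$ is zero or has the sign of $z_2$, we have $|z_2|\le|\sigma_2|$. So if $|\sigma_2^k|\le\tau_k$, then $M_B=0$ at $z^k$, and $\sigma_2^{k+1}=\sigma_2^k$.

By Theorem 1, $\varepsilon_k/\tau_k\to0$ uniformly. Fix $k_0$ with $\varepsilon_k\le\tau_k/4$ for $k\ge k_0$, and further require $0<|\sigma_2^0|<\tau_{k_0}$. Then $\sigma_2$ does not move before iteration $k_0$. Afterwards it moves only when $|\sigma_2^k|>\tau_k$, and then by at most $2\varepsilon_k\le\tau_k/2$. By induction,

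$$|\sigma_2^k|\ge\min\{|\sigma_2^0|,\ \tau_k/2\}.$$

Since $|\xi_2^k-\sigma_2^k|=2|\xi_2^k-z_2^k|\le2\varepsilon_k$, we obtain $|\xi_2^k|\ge\tau_k/4$ for large $k$. ■

Letting $\alpha\downarrow0$ shows that the exponents in (13) cannot be raised for nonsmooth programs either. The first half of the proof also applies when $\xi_2$ is deleted. Thus an $\ell_1$ term beside a constraint term $3|\xi_1|^{1+\alpha}$ already destroys linear convergence of the residual, with scalar blocks.

We next drop uniqueness. Let $\theta_0\ge\theta_1\ge\cdots$ be positive numbers with $\theta_l\le256^{-l-1}$. Let $\chi$ be the continuous convex function on $[0,1]$ with $\chi(0)=0$ and slope $\theta_l$ on $[16^{-l-1},16^{-l}]$. Its right derivative at $g\in[0,1)$ is at most $g^2$. Take

$$\varphi(\xi)=|\xi_1|+\operatorname{dist}(\xi_2,[1,3]),\qquad\psi(\xi)=\max_{0\le g\le1}\big\{g\xi_1-\chi(g)\xi_2\big\}.\tag{17}$$

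The function $\psi$ is nonnegative and vanishes on $Z=\{0\}\times[1,3]$, so Lemma 4 gives (L). When $\xi_2>0$, the maximizers in (17) form an interval on which $\chi$ is affine. The subgradients of $\psi$ are then exactly the vectors $(g,-\chi(g))$ with $g$ a maximizer.

**Theorem 3.** Let $\{\gamma_k\}$ be any positive sequence tending to zero. The $\theta_l$ can be chosen so that the program (14), (17), which satisfies (L), has the following property. For every $\lambda>0$ and admissible $\{\rho_k\}$, there is a nonempty open set of starting points from which

$$\Big\|x^k-\lim_{i\to\infty}x^i\Big\|\ge\gamma_k\qquad\text{for all large }k.$$

**Proof.** We may assume $\gamma_k\ge(k+1)^{-1/4}$. Choose strictly increasing integers $N_l\ge1$ with $\gamma_k\le512^{-l}$ for $k\ge N_l$, and require also $\theta_l\le32^{-l}/N_{l+1}$.

Work in a small ball about the fixed point with $\sigma=(0,2)$. There $\xi_1=0$, $\xi_2=2z_2-\sigma_2$, $z_2\in[1,3]$ and $|t-1|\le1/10$. With $\eta=\lambda\sigma_1$, (15) becomes

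$$\eta^k=\lambda z_1^k+t^kg^k,\qquad\eta^{k+1}=\eta^k-\rho_k\lambda z_1^k,\qquad\sigma_2^{k+1}=\sigma_2^k+\frac{\rho_kt^k}{\lambda}\chi(g^k),$$

where $g^k$ is a maximizer in (17) at $z^k$.

Suppose $\eta$ is positive and small. Then $g\ne0$, since $g=0$ implies $z_1\le0$. Also $g\ne1$, since $g=1$ implies $\eta\ge t$. Hence $z_1/z_2\in\partial\chi(g)$, which gives $0<z_1\le3g^2\le12\eta^2$. After shrinking the ball,

$$\eta^k/2\le g^k\le2\eta^k,\qquad0.9\,\eta^k\le\eta^{k+1}<\eta^k.$$

Start anywhere in the ball with $\eta^0>0$. Then $\sigma_2^k$ increases. Moreover $\eta^k\downarrow0$, because $z_1=0$ at the limiting fixed point.

For large $l$, consider the iterations with $\eta^k\in J_l=[16^{-l}/4,\ 16^{-l}/2)$. Together they lower $\eta$ by at least $16^{-l}/5$. In each of them $g^k\in[16^{-l}/8,\ 16^{-l})$, so

$$z_1^k\le3\theta_l,\qquad\chi(g^k)\ge16^{-l-1}\theta_l.$$

Their relaxation factors therefore sum to at least $16^{-l}/(15\lambda\theta_l)$. Consequently they raise $\sigma_2$ by at least $c\,256^{-l}$. They also number at least $16^{-l}/(30\lambda\theta_l)$, which exceeds $N_{l+1}$ for large $l$.

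If $N_l\le k<N_{l+1}$ with $l$ large, all the iterations belonging to $J_{l+1}$ are thus still to come. It follows that

$$\lim_i\sigma_2^i-\sigma_2^k\ge c\,256^{-l-1}\ge2\gamma_k.$$

Finally, $|\xi_2^k-\sigma_2^k|\le2\varepsilon_k=O(k^{-1/2})$, which is eventually below $\gamma_k$. ■

## 5. Arbitrary Methods: the Optimal Exponent

We now ask whether a different use of the same subproblems could restore linear convergence. A *call* selects one function $h_{ij}$, $i\ge0$. It returns either a proximal point, for any chosen center and stepsize, or the projection of a chosen point onto the epigraph. It also returns the function value there. A *vertical method* is any deterministic procedure that learns about the functions only through calls. Its memory and other computations are unrestricted. One iteration of (3) makes $(m+1)d$ calls.

Fix $\alpha\in[0,1)$ and an integer $K\ge1$, and put $\tau=(4K)^{-\beta}$. For orthonormal vectors $f_1,\dots,f_{2K}$ in $\mathbb R^{3K+1}$, define

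$$\ell_1(\xi)=\frac{\tau}{\sqrt K}-\langle f_1,\xi\rangle,\qquad\ell_i(\xi)=\langle f_{i-1}-f_i,\xi\rangle\quad(2\le i\le2K),$$

$$\varphi(\xi)=\tfrac12\|\xi\|^2+\Big(\sum_{i\text{ odd}}\ell_i(\xi)^2\Big)^{\frac{1+\alpha}2},\qquad\psi(\xi)=\Big(\sum_{i\text{ even}}\ell_i(\xi)^2\Big)^{\frac{1+\alpha}2}.\tag{18}$$

All the $\ell_i$ vanish at $\tau K^{-1/2}\sum_if_i$, so $\min(\varphi+\psi)\le\tau^2$. In particular, the unique minimizer $\xi^*$ has norm at most $1$.

The sum $\varphi+\psi$ is strongly convex with modulus $1$. Also $\psi(\xi)=\|Q\xi\|^{1+\alpha}$ for a matrix with $\|Q\|\le\sqrt2$. Thus (14), (18) has smoothness $\alpha$ and, by Lemma 4, satisfies (L). All the constants involved, including Spingarn's rate, are independent of $K$ and of the $f_i$.

**Theorem 4.** Let $0\le\alpha<1$. For every vertical method and every $K\ge1$, there is a program (14), (18) on which the point returned after $K$ calls is at distance at least $\frac12(4K)^{-\beta}$ from the solution.

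**Proof.** Choose the $f_i$ as the method runs. Let $\zeta^k$ be the $\xi$-part of the point submitted in call $k$, taking $\zeta^k=0$ for calls to the second block. Choose $f_k$ orthogonal to $\zeta^1,\dots,\zeta^k$ and to the earlier $f_i$. Answer a call to $\varphi$ or $\psi$ using the truncated function in which the $\ell_i$ with $i>k$ are omitted.

These answers are correct for the full functions. Indeed, the optimality conditions put the $\xi$-part of the answer in the span of $\zeta^k$ and the gradients of the retained $\ell_i$ of the relevant parity. An omitted $\ell_i$ of that parity has gradient $f_{i-1}-f_i$, which is orthogonal to this span. So the full function equals the truncated one at the answer, and is at least as large everywhere. The proximal point, or epigraphic projection, is therefore unchanged.

Let $\hat\xi$ be the first block of the returned point. Choose $f_{K+1},\dots,f_{2K}$ orthonormal and orthogonal to $\hat\xi$, to all the $\zeta^k$, and to $f_1,\dots,f_K$. The dimension $3K+1$ permits this.

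At $\xi^*$, each of the two sums in (18) is at most $\tau^{4/(1+\alpha)}$. For every $i$, the Cauchy-Schwarz inequality gives

$$\Big|\frac{\tau}{\sqrt K}-\langle f_i,\xi^*\rangle\Big|=\Big|\sum_{l\le i}\ell_l(\xi^*)\Big|\le2\sqrt K\,\tau^{2/(1+\alpha)}=\frac{\tau}{2\sqrt K},$$

where we used $2/(1+\alpha)=1+1/\beta$. Hence $\xi^*-\hat\xi$ has component at least $\tau/(2\sqrt K)$ along each of $f_{K+1},\dots,f_{2K}$. Its norm is at least $\tau/2$. ■

To match this bound, replace (3) by the Halpern iteration

$$s^{k+1}=\frac1{k+2}\,s^0+\frac{k+1}{k+2}\,(s^k+2\delta^k).\tag{19}$$

The map $s\mapsto s+2\delta$ is nonexpansive, so $\|s^k-s^*\|\le\|s^0-s^*\|$ for every fixed point $s^*$. Lieder's theorem [9], which holds for every nonexpansive map with a fixed point, gives

$$\|\delta^k\|\le\frac{\|s^0-s^*\|}{k+1}.\tag{20}$$

The *restarted epigraphic method* has a parameter $T$ and runs in stages $l=0,1,\dots$. Stage $l$ uses the penalty $\lambda_l=2^{l/\beta}$ and performs $\lceil T\lambda_l\rceil$ steps of (19). It then evaluates (2), reports $x$, and passes $b+p/\lambda_{l+1}$ to the next stage as its starting point.

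**Theorem 5.** Suppose (1) satisfies (L) and has smoothness $\alpha\in[0,1)$. Let $D\ge1+C_0$ bound the distance from the initial point to the fixed points for $\lambda=1$. Let $T\ge16C_1^2D$, with $C_0$ and $C_1$ as in Lemma 2. Then the reported points converge to a solution of (1), and after $k$ iterations in all, the latest one is within $O(k^{-\beta})$ of that solution. The implied constant depends only on $T$, $D$ and $\alpha$.

**Proof.** Suppose inductively that stage $l$ starts within $D2^{-l}$ of a fixed point $b^*+p^*/\lambda_l$. Its final point then satisfies

$$\|a-b^*\|,\ \|b-b^*\|\le D2^{-l},\qquad\|p-p^*\|\le\lambda_lD2^{-l}\le D.$$

By (20), its residual is $\varepsilon\le D2^{-l}/(T\lambda_l)$. Since $1+1/\beta=2/(1+\alpha)$,

$$C_1\big(\varepsilon^{(1+\alpha)/2}+\lambda_l\varepsilon\big)\le2C_1\sqrt{D/T}\;2^{-l}\le2^{-l-1}.$$

Lemma 2 provides a new Kuhn-Tucker pair satisfying (9) with $r=2^{-l-1}$. Because $r^{2\alpha/(1+\alpha)}/\lambda_{l+1}=r$, the next stage starts within $(1+C_0)r\le D2^{-l-1}$ of the corresponding fixed point. This completes the induction.

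The points reported by stages $l$ and $l+1$ both lie within $D2^{-l-1}$ of the solution belonging to this new pair. The reports therefore converge to a point of $X^*$, with error $O(2^{-l})$. Stages $0$ through $l+1$ take $O(2^{l/\beta})$ iterations, which proves the claim. ■

Theorem 5 does not require uniqueness. On the programs (18), with the method started at the origin, one choice of $D$ and $T$ serves for all $K$. Theorems 4 and 5 therefore match up to a constant factor.

## 6. Conclusion

Among programs satisfying (L) and having a unique solution, vertical decomposition preserves linear convergence when the constraint gradients are locally Lipschitz. At every lower Hölder exponent it can reduce the rate to a power of $k$. The worst-case exponent is $\beta/2$ for the epigraphic projection method. Uniformly in the block sizes, a deterministic redesign using the same subproblems can double this exponent and can do no better.

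These comparisons count iterations. Spingarn's subproblems are harder, so they do not by themselves decide running times. The upper bounds assume exact subproblems, and the restarted method needs $\alpha$ and a sufficiently large $T$. The programs in Theorem 4 grow with $K$, while those in Theorems 2 and 3 are fixed. For $\alpha=0$ we have shown that the exponents in Theorem 1 are sharp, but not that a single program attains them.
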